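# Sinkhorn iteration is optimal among symmetric nonexpansive algorithms for optimal transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sinkhorn iteration solves an $n\times n$ optimal transport problem with costs in $[0,1]$ to additive error $\varepsilon$ in $O(\varepsilon^{-2}\log n)$ iterations. Many variants change its penalty, anneal its temperature or average its iterates. We show that such changes cannot improve this bound by more than a constant factor. For small $\varepsilon$ and $n\ge\varepsilon^{-3}$, we construct one cost matrix on which every *symmetric nonexpansive* algorithm needs $\Omega(\varepsilon^{-2}\log n)$ steps to find $\varepsilon$-optimal potentials, judged either by their dual value or by the rounded plan they induce. Such an algorithm starts from constant potentials, treats all rows alike and all columns alike, and uses updates that are 1-Lipschitz in the sup norm. Its updates may change at every step and may be chosen with full knowledge of the instance. The same matrix determines the precision that symmetric algorithms need against adversarial errors. At any fixed temperature, it also forces $\Omega(n\varepsilon^{-2}\log n)$ single row or column normalizations, in any order, before the dual value is $\varepsilon$-optimal.

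## 1. Introduction

Altschuler, Weed and Rigollet [AWR17] proved that optimal transport (OT) can be approximated in near-linear time by a three-part recipe built on the work of Cuturi [Cut13]. One adds an entropic penalty of strength $1/\eta\approx\varepsilon/\log n$, corrects the row and column sums in turn, and rounds the result to a feasible plan. For costs bounded by $L$ they showed that $O(L^3\varepsilon^{-3}\log n)$ iterations suffice. Later analyses lowered this to $O(L^2\varepsilon^{-2}\log n)$ [DGK18, LYW23].

The recipe leaves much freedom. Entropy can be replaced by another convex penalty, the penalty can vary from one iteration to the next, and the potentials can be damped, clipped or averaged. All these variants keep the property that makes Sinkhorn iteration stable: no update enlarges a perturbation of the potentials in the sup norm. This paper determines how fast a symmetric algorithm with this property can be.

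**Related work.** The problem is to compute
$$
\mathrm{OT}(C)=\min_{P\in\mathcal U_{r,c}}\langle P,C\rangle,\qquad \mathcal U_{r,c}=\{P\in\mathbb R_+^{n\times n}:P\mathbf 1=r,\ P^\top\mathbf 1=c\}.
$$
Alternating maximization with other penalties is developed in [BSR18, DPR18], and annealing in [Sch19, Chi24, LB26]. Greenkhorn, the greedy algorithm of [AWR17], normalizes one row or column at a time. With minor changes to its initialization or marginals, it needs $O(nL^2\varepsilon^{-2}\log n)$ updates [LHJ19, LYW23]. Extragradient methods based on area convexity use fewer passes over the matrix [JST19], down to $O(L\varepsilon^{-1}\log n)$ [JT23]. A lower bound of order $\varepsilon^{-2}$ must therefore restrict the algorithm.

The closest lower bounds we know concern the entropic penalty. Weed [Wee18] bounds its bias from below. Kalantari and Khachiyan [KK93] and He [He25, He26] construct kernels on which Sinkhorn iteration is slow, and Wang [Wan26] shows that on a fixed problem the iteration count can grow linearly in $\eta$. Chizat [Chi24] identifies an error term that limits the speed of annealing. These arguments follow the dynamics of a particular iteration, so they do not exclude a better penalty or a better combination of updates.

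Our statements have precedents in other fields. Monotone difference schemes for conservation laws have limited accuracy [God59, Şab97], and accelerated gradient methods must accumulate oracle errors [DGN14]. Making all vertices of a graph look alike is a standard device in distributed computing [Ang80, KMW16]. We use a metric version of that device.

**Our contribution.** We construct a cost matrix whose rows and columns, once sorted, all agree up to $\delta=O(\varepsilon^2/(L\log n))$. Nevertheless, every $\varepsilon$-optimal potential for it varies by $\Omega(L)$. Here $\varepsilon/L$ is small and $n\ge(L/\varepsilon)^3$. This has three consequences.

1. A symmetric nonexpansive algorithm increases the spread of its potentials by at most $\delta$ per step, so it needs $\Omega(L^2\varepsilon^{-2}\log n)$ steps. Sinkhorn iteration at a single temperature is thus optimal in this class, including the factor $\log n$.
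2. Adversarial errors of size $\delta$ in the updates defeat every symmetric scheme (Definition 1), including those with momentum, however long it runs. Sinkhorn iteration tolerates errors smaller by a constant factor.
3. No order of single row and column normalizations improves on the known bound for Greenkhorn by more than a constant factor.

The first two results do not cover algorithms that break symmetry between rows, for example by sampling. The third allows any such choice, but only for the entropic penalty at a fixed temperature.

**Notation.** The marginals are uniform throughout, $r=c=\mathbf 1/n$, which only strengthens the lower bounds. We write $r(B)$ and $c(B)$ for the row and column sums of $B$, and $B(\Gamma)$ for the sum of its entries over a set $\Gamma$ of positions. A *line* is a row or a column. Let $\operatorname{osc}(y)=\max_jy_j-\min_jy_j$. For probability vectors $p,q$, let $\mathrm{TV}(p,q)=\sum_j(p_j-q_j)_+$, so that
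$$
\langle y,p-q\rangle\le \operatorname{osc}(y)\,\mathrm{TV}(p,q).\tag{1}
$$
The dual value of a column potential $y\in\mathbb R^n$ is
$$
D(y)=\frac1n\sum_jy_j+\frac1n\sum_i\min_j(C_{ij}-y_j).
$$
By linear programming duality, $\max_yD(y)=\mathrm{OT}(C)$.

## 2. Lower bounds for optimal transport

We first define the algorithms and the goal they must reach. Each row $i$ holds a state $X_i\in\mathbb R^\ell$ and each column $j$ holds a state $Y_j\in\mathbb R^\ell$. The dimension $\ell$ is arbitrary, so a state can store the whole history.

**Definition 1.** A *rule* is a map $F(a;(z_j,b_j)_{j\le n})\in\mathbb R^\ell$, with $a,b_j\in\mathbb R^\ell$ and $z_j\in\mathbb R$, that is invariant under permutations of the $n$ pairs and satisfies
$$
\|F(a;(z_j,b_j)_j)-F(a;(z'_j,b_j)_j)\|_\infty\le\max_j|z_j-z_j'|.\tag{2}
$$
A *symmetric scheme* is a sequence of rules $F_t,G_t$. Starting from zero states, it computes
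$$
X_i^t=F_t\big(X_i^{t-1};(C_{ij},Y_j^{t-1})_j\big),\qquad Y_j^t=G_t\big(Y_j^{t-1};(C_{ij},X_i^{t-1})_i\big).
$$
Its potentials $x^t,y^t\in\mathbb R^n$ are the first coordinates of the states. The scheme is *nonexpansive* if each of its rules also satisfies
$$
\|F(a;(z_j,b_j)_j)-F(a';(z_j,b'_j)_j)\|_\infty\le\max\big\{\|a-a'\|_\infty,\ \max_j\|b_j-b_j'\|_\infty\big\}.\tag{3}
$$
In a *$\delta$-inexact run*, an error of sup norm at most $\delta$ is added to each new state.

Sinkhorn iteration is the scheme with $\ell=1$ in which every rule is the soft minimum
$$
-\frac1\eta\log\Big(\frac1n\sum_je^{-\eta(z_j-b_j)}\Big).\tag{4}
$$
More generally, consider a penalty $\sum_{ij}\varphi(P_{ij})$ with $\varphi$ continuous and strictly convex on $[0,1]$. Its row update sets $x_i$ to the least solution of
$$
\sum_j\psi(x_i+y_j-C_{ij})=1/n,
$$
where $\psi=(\varphi^*)'$ is continuous and nondecreasing. This solution is nondecreasing in each $C_{ij}-y_j$, and it commutes with adding a constant to all of them. It is therefore 1-Lipschitz in the sup norm [CT80], and (2) and (3) hold. The same is true of exact $c$-transforms and of quantiles.

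Properties (2) and (3) are preserved under averaging, taking minima and maxima, clipping, and multiplying by a factor in $[0,1]$. Sinkhorn iteration with momentum is a symmetric scheme whose states store the past soft minima, but it need not be nonexpansive.

To judge plans we use the procedure $\mathrm{Round}$ of [AWR17, Algorithm 2]. Given $B\ge0$, it scales down the rows and then the columns whose sums are too large, obtaining $0\le B'\le B$ with $r(B')\le r$ and $c(B')\le c$. It returns
$$
\mathrm{Round}(B)=B'+\alpha\beta^\top/\tau\in\mathcal U_{r,c},\tag{5}
$$
where $\alpha=r-r(B')$, $\beta=c-c(B')$ and $\tau=\|\alpha\|_1=\|\beta\|_1$. The last term is zero if $\tau=0$.

**Definition 2.** A column potential $y$ is *$\varepsilon$-accurate* if at least one of the following holds.

- (i) $D(y)\ge \mathrm{OT}(C)-\varepsilon$.
- (ii) For some continuous nondecreasing $\psi:\mathbb R\to\mathbb R_+$ and some $u\in\mathbb R^n$, the matrix $B_{ij}=\psi(u_i+y_j-C_{ij})$ satisfies $r(B)=r$ and $\langle\mathrm{Round}(B),C\rangle\le\mathrm{OT}(C)+\varepsilon$.

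For a row potential, rows and columns exchange roles in the definitions of $D$ and $B$.

Thus a scheme succeeds if it certifies the value, or if some penalty turns its potential into a good plan.

In the next three theorems, $\kappa>0$ is an absolute constant,
$$
0<\varepsilon\le L/16000,\qquad n\ge(L/\varepsilon)^2,\qquad \Lambda=\frac{L^2}{\varepsilon^2}\log\frac{2n\varepsilon^2}{L^2}.
$$
When $n\ge(L/\varepsilon)^3$, we have $\Lambda\ge\frac13L^2\varepsilon^{-2}\log n$. The proofs are in Section 4.

**Theorem 1.** *There is a matrix $C\in[0,L]^{n\times n}$ with $\|C\|_\infty=L$ on which no symmetric nonexpansive scheme produces an $\varepsilon$-accurate potential within $\kappa\Lambda$ steps.*

The matrix is fixed before the scheme. The rules may therefore be chosen adaptively, from global statistics of the iterates or from $C$ itself.

**Theorem 2.** *On the same matrix, every symmetric scheme has an $L/(\kappa\Lambda)$-inexact run that never produces an $\varepsilon$-accurate potential. This run coincides with the exact run on a matrix $C'\in[0,L]^{n\times n}$ with $\mathrm{OT}(C')<\mathrm{OT}(C)-\varepsilon$.*

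**Theorem 3.** *For the same matrix and any $\eta>0$, let $A$ be $\exp(-\eta C)$ divided by the sum of its entries. Apply to $A$ any sequence of at most $\kappa n\Lambda$ updates, each rescaling one line to have sum $1/n$. Let $\eta x$ and $\eta y$ be the accumulated logarithms of the row and column factors, so that the result is $B_{ij}=A_{ij}e^{\eta(x_i+y_j)}$. Then $D(y)<\mathrm{OT}(C)-\varepsilon$. If $\eta\ge4\varepsilon^{-1}\log n$, then also*
$$
\|r(B)-r\|_1+\|c(B)-c\|_1>\varepsilon/(8L).
$$

The last inequality says that Greenkhorn, run with the parameters of [AWR17], has not yet stopped.

Theorems 1 and 2 are tight for $n\ge(L/\varepsilon)^3$, by the following bound. Its proof, in the Appendix, adds error terms to the arguments of [AWR17, DGK18, LYW23]. Inexact Sinkhorn updates were analyzed earlier in [vAGL+20].

**Proposition 1.** *Let $n\ge2$, $C\in[0,L]^{n\times n}$, $0<\varepsilon\le L$ and $\delta\le\varepsilon^2/(64L\log n)$. Every $\delta$-inexact run of Sinkhorn iteration with $\eta=2\varepsilon^{-1}\log n$ satisfies $D(y^t)\ge\mathrm{OT}(C)-\varepsilon$ for all even $t\ge128L^2\varepsilon^{-2}\log n$.*

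**Remark 1.** The lower bounds also hold for the earth mover's distance. Add $L$ to every cost, and put distinct rows, and distinct columns, at distance $L$. All distances then lie in $[L,2L]$, so they form a metric. The added constant can be absorbed into the rules.

## 3. A cost matrix whose lines look alike

### 3.1 Homogeneous matrices

Call $C$ *$\delta$-homogeneous* if any two of its lines, each sorted increasingly, differ by at most $\delta$ in every coordinate.

**Lemma 1.** *Let $C$ be $\delta$-homogeneous.*

*(a) Every symmetric nonexpansive scheme satisfies $\operatorname{osc}(x^t),\operatorname{osc}(y^t)\le t\delta$.*

*(b) Let $C'$ be the circulant matrix generated by the first row of $C$. The exact run of any symmetric scheme on $C'$ has constant potentials at every step, and it is a $\delta$-inexact run on $C$.*

*Proof.* (a) Let $\omega_t$ be the largest sup distance at step $t$ between two row states or between two column states. Given two rows, match their entries by rank. Matched costs differ by at most $\delta$. The column states attached to them differ by at most $\omega_{t-1}$, and so do the two row states. By permutation invariance, (2) and (3), the new row states differ by at most $\omega_{t-1}+\delta$. The same holds for columns, so $\omega_t\le t\delta$.

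(b) All lines of $C'$ are permutations of one vector. By induction, all rows share one state and all columns share one state. Given these states, (2) shows that the update of a line on $C$ is within $\delta$ of its update on $C'$. ∎

It remains to find a homogeneous matrix on which potentials of small oscillation are useless.

### 3.2 The construction

The cheapest entries of our matrix lie in $2m$ diagonal blocks. Half of the blocks have slightly too many rows and half have slightly too many columns, so some mass must cross about $m$ blocks.

Two devices hide this imbalance from the sorted lines. At low costs, the number of entries below a threshold grows exponentially with the threshold, so a small change in the count amounts to a tiny change in cost. At higher costs, the blocks are absorbed into a circulant band, and all lines have exactly the same count.

Take $L=1$, and fix integers $m\ge400$ and $n\ge1600m^2$. Set
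$$
d=\Big\lfloor\frac n{3m^2}\Big\rfloor,\qquad s=\Big\lfloor\frac{n-md}{2m}\Big\rfloor,\qquad\mu=\frac{md}n,\qquad W=\frac4m,\qquad Q=\frac sm .
$$
These satisfy
$$
m\le md\le\frac n{3m}\le s\le\frac n{2m},\qquad\frac1{4m}\le\mu\le\frac1{3m},\qquad Q\ge\frac n{3m^2}.\tag{6}
$$

Choose $s_1,\dots,s_{2m}\in\{s,s+1\}$ with sum $n-md$. Split the row indices into consecutive intervals $R_1,\dots,R_{2m}$, and the column indices into consecutive intervals $S_1,\dots,S_{2m}$, with
$$
(|R_a|,|S_a|)=\begin{cases}(s_a+d,\ s_a)&a\le m,\\(s_a,\ s_a+d)&a>m.\end{cases}
$$
All sizes lie in $[s,(1+2/m)s]$. The right endpoint of $R_a$ exceeds that of $S_a$ by
$$
\phi_a=d\min(a,2m-a)\in[0,s].
$$
Hence $R_a\subseteq S_a\cup S_{a+1}$ as sets of integers, where $S_{2m+1}=\emptyset$.

The *band* is the set of positions $(i,j)$ at distance at most $3s$ in $\mathbb Z_n$. It has three properties.

- It meets every line in exactly $6s+1\le4n/m$ positions.
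- It contains $R_a\times(S_a\cup S_{a+1})$, because $2(1+2/m)s\le3s$.
- If it meets $R_a\times S_{a'}$, then $a$ and $a'$ are at distance at most $4$ in $\mathbb Z_{2m}$. Indeed, $R_a\subseteq S_a\cup S_{a+1}$, and $3s$ steps cross at most three boundaries between column intervals.

For a row interval $R$ and a column interval $S$, let $M(R,S)$ be the monotone coupling of their uniform distributions. Its entry at the $p$th row of $R$ and the $q$th column of $S$ is the length of
$$
\Big[\frac{p-1}{|R|},\frac p{|R|}\Big]\cap\Big[\frac{q-1}{|S|},\frac q{|S|}\Big].
$$
A *bridge* is a position in the support of $M(R_a,S_{a+1})$ for some $a<2m$. Let $\Gamma$ be the set of bridges. Since the sizes differ by a factor less than $2$, each line contains at most three bridges.

Let $w(z)=W(1+\log z/\log Q)_+$ for $z\in(0,1]$, and let $w(0)=0$. Define $C$ as follows.

1. If $i$ is the $p$th row of $R_a$ and $j$ is the $q$th column of $S_a$, then
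$$C_{ij}=w\Big(2\operatorname{dist}\Big(\frac p{|R_a|}-\frac q{|S_a|},\ \mathbb Z\Big)\Big)\in[0,W].$$
2. Bridges cost $1/(4m)$.
3. All other positions in the band cost $W$.
4. Positions outside the band cost $1$.

**Lemma 2.** *(a) Every line of $C$ has at least $m-1$ zeros.*

*(b) For every nonincreasing $\chi:\mathbb R\to\mathbb R_+$, any two line sums of the matrix $(\chi(C_{ij}))$ are within a factor $1+8/m$ of each other.*

*(c) $C$ is $\delta$-homogeneous with $\delta=32/(m^2\log Q)$.*

*Proof.* For a line $\lambda$, let $N_\lambda(t)$ count its entries that are at most $t$. Outside $[0,W)$ this number does not depend on $\lambda$: it is $0$ for $t<0$, it is $6s+1$ for $W\le t<1$, and it is $n$ for $t\ge1$.

Let $0\le t<W$ and $\zeta=Q^{t/W-1}$, so that $w(z)\le t$ exactly when $z\le\zeta$. Along a line of a block, the numbers $p/|R_a|-q/|S_a|$ form an equally spaced grid on $\mathbb R/\mathbb Z$ with between $s$ and $(1+2/m)s$ points. The block entries that are at most $t$ correspond to the grid points in an arc of length $\zeta$. Their number is within $1$ of $\zeta$ times the size of the grid. Bridges add at most $3$. Since $s\zeta=mQ^{t/W}\ge m$, we get
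$$
\Big(1-\frac1m\Big)mQ^{t/W}\le N_\lambda(t)\le\Big(1+\frac6m\Big)mQ^{t/W}.\tag{7}
$$
Taking $t=0$ proves (a).

Since $1+6/m\le(1+8/m)(1-1/m)$, we have $N_\lambda(t)\le(1+8/m)N_{\lambda'}(t)$ for all lines $\lambda,\lambda'$ and all $t$. On the finite set of entries of $C$, the function $\chi$ is a nonnegative combination of indicators of half-lines $(-\infty,t]$. This proves (b).

For (c), we check that $N_\lambda(t)\le N_{\lambda'}(t+\delta)$ for all $t$. This is clear for $t\notin[0,W)$. If $t<W\le t+\delta$, then $N_\lambda(t)\le6s+1\le N_{\lambda'}(t+\delta)$. If $0\le t$ and $t+\delta<W$, it follows from (7) and $Q^{\delta/W}=e^{8/m}\ge1+8/m$.

Now let $t$ be the $k$th smallest entry of $\lambda$. The inequality shows that the $k$th smallest entry of $\lambda'$ is at most $t+\delta$. ∎

The next lemma shows that a cheap plan must use the bridges, and that a good dual solution must be far from constant.

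**Lemma 3.** *(a) $\mu/8\le\mathrm{OT}(C)\le\mu/4$.*

*(b) Every $P\in\mathcal U_{r,c}$ satisfies $\langle P,C\rangle\ge\mu/2-P(\Gamma)/m$.*

*(c) Every $y$ satisfies $D(y)\le\mu\operatorname{osc}(y)$ and $D(y)\le\|y\|_1/(mn)$.*

*Proof.* For $1\le a\le m$, put
$$
h(a)=\min\big(a-\tfrac12,\ m+\tfrac12-a\big),\qquad h(a+m)=-h(a).
$$
Then $h$ is 1-Lipschitz on $\mathbb Z_{2m}$, $|h|\le m/2$, and $\sum_{a\le m}h(a)\ge m^2/4$. For $(i,j)\in R_a\times S_{a'}$, let $H_{ij}=(h(a)-h(a'))/m$. Every $P\in\mathcal U_{r,c}$ satisfies
$$
\langle P,H\rangle=\frac1{mn}\sum_ah(a)\big(|R_a|-|S_a|\big)\ge\frac{2d}{mn}\cdot\frac{m^2}4=\frac\mu2 .
$$
We have $H=0$ on the blocks, $H\le1/m$ on the bridges, $H\le W$ on the band, and $H\le1$ everywhere. Hence $C\ge H$ off $\Gamma$ and $C\ge H-1/m$ on $\Gamma$, which proves (b). Also $C\ge H/4$ everywhere, which gives the lower bound in (a).

On the support of $M(R_a,S_a)$, the numbers $p/|R_a|$ and $q/|S_a|$ differ by at most $1/s$. Since $2/s\le1/Q$, this coupling has cost zero. With $\phi_0=0$, we have $|R_a|-\phi_a=|S_a|-\phi_{a-1}\ge0$. Therefore
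$$
\sum_{a\le 2m}\frac{|R_a|-\phi_a}n\,M(R_a,S_a)+\sum_{a<2m}\frac{\phi_a}n\,M(R_a,S_{a+1})
$$
lies in $\mathcal U_{r,c}$. As $\sum_a\phi_a=dm^2$, its cost is $dm^2/(4mn)=\mu/4$. This completes (a).

For (c), let $Z=\sum_a\frac{|R_a|}nM(R_a,S_a)$. It has row sums $r$ and cost zero, so
$$
D(y)\le\langle y,c\rangle+\sum_{ij}Z_{ij}(C_{ij}-y_j)=\langle y,c-c(Z)\rangle.
$$
Both bounds follow, because $\mathrm{TV}(c,c(Z))=\mu$ and $|c_j(Z)-1/n|\le d/(sn)\le1/(mn)$. ∎

### 3.3 Accurate potentials must oscillate

We now treat rounded plans, for all functions $\psi$ at once. The idea is to compare $B$ with the matrix that the same $\psi$ produces from the zero potential.

**Lemma 4.** *If $\varepsilon\le\mu/10$, then no potential of oscillation at most $1/2500$ is $\varepsilon$-accurate.*

*Proof.* Let $y$ be such a column potential. By Lemma 3,
$$
D(y)\le\mu/2500<\mu/40\le\mathrm{OT}(C)-\varepsilon,
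$$
so condition (i) fails.

Suppose that (ii) holds for some $\psi$, $u$ and $B$. Write $P=\mathrm{Round}(B)=B'+E$ with $E=\alpha\beta^\top/\tau$, as in (5). Then $\langle P,C\rangle\le\mu/4+\mu/10<3\mu/8$, and Lemma 3(b) gives
$$
P(\Gamma)\ge\mu m/8\ge1/32.\tag{8}
$$
We contradict this in three steps.

*Step 1: $B$ is nearly feasible.* Since $\beta_j\le1/n$, the matrix $E$ puts mass at most $k/n$ on any set with at most $k$ positions in each row. In particular, $E(\Gamma)\le3/n$, and $E$ puts mass at most $4/m$ on the band. Its remaining mass costs $1$ per unit, so $\tau\le4/m+3\mu/8\le5/m$. As $B'\le B$,
$$
\mathrm{TV}(c,c(B))\le\sum_j\big(c_j-c_j(B')\big)=\tau\le5/m.
$$

*Step 2: a comparison matrix.* For each row $i$, the continuous function $v\mapsto\sum_j\psi(v-C_{ij})$ is at most $1/n$ at $u_i+\min y$ and at least $1/n$ at $u_i+\max y$. Choose $v_i$ at which it equals $1/n$, and put $B^0_{ij}=\psi(v_i-C_{ij})$.

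Let $v_*=\min_iv_i$. The matrix $(\psi(v_*-C_{ij}))$ is entrywise at most $B^0$, and one of its rows has sum $1/n$. By Lemma 2(b), all its column sums are at least $(1-8/m)/n$. Hence $\mathrm{TV}(c,c(B^0))\le8/m$.

Since $B$ and $B^0$ have the same row sums, (1) gives
$$
\sum_{ij}(B_{ij}-B^0_{ij})(u_i+y_j-v_i)=\langle y,c(B)-c(B^0)\rangle\le\frac{13}m\operatorname{osc}(y).\tag{9}
$$
Every term on the left is nonnegative, because $\psi$ is nondecreasing.

*Step 3: the mass on the bridges.* Let $\theta=1/(n(m-1))$. By Lemma 2(a), $\psi(v_i)\le\theta$, and therefore $B^0_{ij}\le\theta$ for all $i,j$.

If a bridge has $B_{ij}>\theta$, then $u_i+y_j-1/(4m)>v_i$. Its term in (9) is thus at least $(B_{ij}-\theta)/(4m)$. It follows that
$$
\sum_{(i,j)\in\Gamma}(B_{ij}-\theta)_+\le52\operatorname{osc}(y).
$$
There are at most $3n$ bridges, so
$$
P(\Gamma)\le B(\Gamma)+E(\Gamma)\le\frac{52}{2500}+\frac3{m-1}+\frac3n<0.03.
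$$
This contradicts (8).

For a row potential, exchange rows and columns in the three steps. This is valid because Lemma 2, the counts of band and bridge positions, and the properties of (5) that we used are symmetric. In the proof of Lemma 3(c), use the weights $|S_a|/n$ in place of $|R_a|/n$. ∎

### 3.4 Greedy and other update orders

Lemma 1 does not apply to Greenkhorn, which singles out one line at a time. For the entropic penalty, an energy argument gives the same speed limit on average.

**Lemma 5.** *Let $C$ and $\delta$ be as in Lemma 2, and let $A,x,y$ be as in Theorem 3. After any $N\ge1$ updates, $\|x\|_1+\|y\|_1\le6\delta N$.*

*Proof.* Define $\gamma$ by $1+\gamma=\min(e^{\eta\delta},1+8/m)$. Then $\gamma\le1/50$ and $\gamma\le2\log(1+\gamma)\le2\eta\delta$. By Lemma 2(b) and (c), any two line sums of $A$ are within a factor $1+\gamma$. Their mean is $1/n$, so each is within $\gamma/n$ of $1/n$.

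The function
$$
f(x,y)=\sum_{ij}A_{ij}e^{\eta(x_i+y_j)}-\eta\langle r,x\rangle-\eta\langle c,y\rangle
$$
is convex, and its partial derivatives at the origin are at most $\eta\gamma/n$ in absolute value. Hence
$$
f(0,0)-f(x,y)\le\frac{\eta\gamma}n\big(\|x\|_1+\|y\|_1\big).\tag{10}
$$

Suppose that the $k$th update multiplies its line by $e^{z_k}$. That line had sum $e^{-z_k}/n$, so the update lowers $f$ by exactly $\rho(z_k)/n$, where $\rho(z)=e^{-z}-1+z$. This identity is [AWR17, Lemma 5].

Let $\bar z$ be the mean of the $|z_k|$, so that $\eta(\|x\|_1+\|y\|_1)\le N\bar z$. The function $\rho$ is convex and satisfies $\rho(z)\ge\rho(|z|)$. Jensen's inequality and (10) therefore give $\rho(\bar z)\le\gamma\bar z$.

The ratio $\rho(z)/z$ is strictly increasing for $z>0$, and it is at least $z/3$ on $(0,1]$. Thus $\bar z\le3\gamma\le6\eta\delta$. ∎

## 4. Proofs of Theorems 1, 2 and 3

By rescaling we may take $L=1$. Put $m=\lfloor1/(40\varepsilon)\rfloor$. Then $m\ge400$ and $n\ge1600m^2$, so the matrix $C$ of Section 3.2 is defined. By (6), $\varepsilon\le1/(40m)\le\mu/10$ and $Q\ge2n\varepsilon^2$. Since $m\ge1/(41\varepsilon)$, Lemma 2 shows that $C$ is $\delta$-homogeneous with
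$$
\delta=\frac{32}{m^2\log Q}\le\frac{6\cdot10^4}\Lambda .
$$
We take $\kappa=10^{-9}$, without trying to optimize it.

*Proof of Theorem 1.* For $t\le\kappa\Lambda$, Lemma 1(a) bounds the oscillation of both potentials by $t\delta\le1/2500$. By Lemma 4, neither is $\varepsilon$-accurate. ∎

*Proof of Theorem 2.* Take the run of Lemma 1(b). Its errors are at most $\delta\le1/(\kappa\Lambda)$. Its potentials are constant, so by Lemma 4 they are never $\varepsilon$-accurate. The first row of $C$ contains a zero, so the circulant matrix $C'$ has $\mathrm{OT}(C')=0$. On the other hand, $\mathrm{OT}(C)\ge\mu/8>\varepsilon$. ∎

*Proof of Theorem 3.* By Lemma 5, $\|x\|_1+\|y\|_1\le n/1000$. Lemma 3(c) and (6) give
$$
D(y)\le\frac1{1000m}\le\frac\mu{250}<\mathrm{OT}(C)-\varepsilon.
$$

Now let $\eta\ge4\varepsilon^{-1}\log n$, and let $\sigma=\|r(B)-r\|_1+\|c(B)-c\|_1$. Since $A$ is positive, $f$ has a minimizer $(x^*,y^*)$, and the matrix $P_{ij}=A_{ij}e^{\eta(x_i^*+y_j^*)}$ lies in $\mathcal U_{r,c}$.

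Up to additive constants, each of $x^*,y^*$ is a soft minimum (4) applied to the other, so each has oscillation at most $1$. Since $P$ and $A$ have equal mass,
$$
\min_{ij}(x_i^*+y_j^*)\le0\le\max_{ij}(x_i^*+y_j^*).
$$
The intervals spanned by the entries of $x^*$ and of $-y^*$ therefore meet. After shifting $x^*$ and $y^*$ by opposite constants, we may assume $\|(x^*,y^*)\|_\infty\le1$.

Each update is nonexpansive in the sup norm and fixes $(x^*,y^*)$. Hence $(x,y)$ stays within distance $1$ of this point, and convexity gives
$$
f(x,y)-f(x^*,y^*)\le\eta\sigma.\tag{11}
$$

The entropy of $P$ is at most $2\log n$, and the entries of $\exp(-\eta C)$ sum to at least $n$ by Lemma 2(a). Therefore
$$
f(0,0)-f(x^*,y^*)=\sum_{ij}P_{ij}\log\frac{P_{ij}}{A_{ij}}\ge\eta\,\mathrm{OT}(C)-\log n\ge\eta\Big(\frac\mu8-\frac\varepsilon4\Big)\ge\frac{\eta\mu}{10}.
$$
By (10) and $\gamma\le8/m\le32\mu$, the updates have lowered $f$ by at most $0.032\,\eta\mu$. Together with (11), this gives $\sigma\ge0.068\,\mu>\varepsilon/8$. ∎

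**Remark 2.** The construction is extremal up to a constant factor when $n\ge m^3$. Lemma 1(b) and Proposition 1 show that every $\delta$-homogeneous matrix with entries in $[0,L]$ satisfies
$$
\mathrm{OT}(C)\le\min_{ij}C_{ij}+\delta+8\sqrt{\delta L\log n}.
$$
For $\delta=0$ this is König's theorem that a regular bipartite graph has a perfect matching. Lemmas 2 and 3 show that both the square root and the logarithm are necessary.

## Appendix A. Omitted proofs

### A.1 Proof of Proposition 1

Let $S(y)_i$ be the soft minimum (4) of the numbers $(C_{ij}-y_j)_j$, and put
$$
D_\eta(y)=\langle c,y\rangle+\langle r,S(y)\rangle.
$$
The soft minimum exceeds the minimum by at most $\eta^{-1}\log n$, so $D\le D_\eta\le D+\varepsilon/2$. The function $D_\eta$ is concave. Its gradient at $y$ is $c-c(P)$, where $P_{ij}=n^{-2}e^{\eta(S(y)_i+y_j-C_{ij})}$ has row sums $r$.

Let $g_k=\mathrm{OT}(C)-D_\eta(y^{2k})$. It suffices to prove that $g_k\le\varepsilon/2$ for $k\ge32\eta L^2/\varepsilon$.

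Fix $y=y^{2k}$, and let $\sigma=\|c-c(P)\|_1$. Since the soft minimum is nonexpansive, two inexact steps add to $y$ the vector $v$ with
$$
v_j=\frac1\eta\log\frac{c_j}{c_j(P)}+\xi_j,\qquad\|\xi\|_\infty\le2\delta.
$$
Jensen's inequality gives
$$
\begin{aligned}
\eta\,(g_k-g_{k+1})&=\eta\langle c,v\rangle-\sum_ir_i\log\sum_j\frac{P_{ij}}{r_i}e^{\eta v_j}\\
&\ge\eta\langle c,v\rangle-\log\sum_jc_j(P)e^{\eta v_j}\\
&=\mathrm{KL}(c\,\|\,c(P))+\eta\langle c,\xi\rangle-\log\sum_jc_je^{\eta\xi_j}.
\end{aligned}
$$
By Pinsker's inequality and Hoeffding's lemma, the last line is at least $\sigma^2/2-2\eta^2\delta^2$. Since $\eta\delta\le\varepsilon/(32L)$,
$$
g_{k+1}\le g_k-\frac{\sigma^2}{2\eta}+\frac{\varepsilon^2}{512\eta L^2}.\tag{12}
$$

Choose a maximizer $y^*$ of $D$ that is a $c$-transform, so that $\operatorname{osc}(y^*)\le L$. We also have $\operatorname{osc}(y)\le L+2\delta\le3L$. Concavity and (1) give
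$$
g_k\le D_\eta(y^*)-D_\eta(y)\le\langle c-c(P),y^*-y\rangle\le2L\sigma.
$$

If $g_k\ge\varepsilon/4$, then (12) yields $g_{k+1}\le g_k-g_k^2/(16\eta L^2)$. If $g_k<\varepsilon/4$, then (12) yields $g_{k+1}\le\varepsilon/2$, because $\varepsilon\le L$ and $\eta L\ge1$. So once the sequence is at most $\varepsilon/2$, it stays there.

Until then, $1/g_k$ grows by at least $1/(16\eta L^2)$ each time $k$ increases by one. Thus $g_k>\varepsilon/2$ forces $k<32\eta L^2/\varepsilon$. ∎
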